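# Spectral gaps, grey elements and the multiplicity of the maximum eigenvalue in structural optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** A bound due to Pataki and Thore relates the multiplicity of an optimized maximum eigenvalue to the number $g$ of grey elements and the order $n$ of the matrix. It holds at extreme points of the optimal set of an affine or linearized problem. We strengthen it in two ways. For affine problems, $n$ is replaced by the number of degrees of freedom of any patch of grey elements, and non-extreme solutions are covered at the price of the dimension of their face. For power-law (SIMP) stiffness and affine mass, with positive semi-definite element matrices and a binding volume constraint, we prove a stronger bound at every local minimizer. For a fixed exponent and relative spectral gap, it forces a multiplicity of at least $\sqrt{2(g-Cn)}$ once $g>Cn$, where the earlier count gives order $g/n$. The bound is sharp up to rounding for every exponent greater than one and every spectrum.

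**Keywords** Maximum eigenvalue · Multiplicity · Structural optimization · Penalization

## 1 Introduction

Optimizing a structure against vibration or an uncertain load tends to make its critical eigenvalue multiple, and the objective non-smooth (Haug and Choi 1982; Seyranian et al. 1994; Holmberg et al. 2015). Thore (2016), building on Pataki (1998), explained this by a dimension count. Call an element *grey* if its design variable lies strictly between its bounds, and let $t(n)=n(n+1)/2$. For an affine matrix function of order $n$, Theorem 1 in Thore (2016) amounts to

$$g\le t(n)-t(n-p)=t(p)+\sum_{j=p+1}^{n}p. \tag{1}$$

Here $g$ is the number of grey elements and $p$ is the multiplicity of the maximum eigenvalue, at an extreme point of the optimal set. In particular, $g>n$ forces $p\ge2$. For non-linear problems the same bound is obtained by assuming extremality in a linearized problem. Non-extreme solutions, generalized eigenvalues and a less restrictive treatment of upper bounds were left open.

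The main result of this paper is Theorem 2. It concerns stiffness matrices penalized with an exponent $q>1$ (Bendsøe 1989), assembled from positive semi-definite element matrices. Suppose for simplicity that the mass or load matrix is constant, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues. Then *every* local minimizer with a binding volume constraint satisfies

$$g\le t(p)+\sum_{j=p+1}^{n}\min\Big\{p,\ \frac{2q}{q-1}\,\frac{\lambda_1}{\lambda_1-\lambda_j}\Big\}. \tag{2}$$

This is never weaker than (1), to which it reduces as $q\to1$, and it needs no extremality. The theorem also covers design-dependent mass and arbitrary sets of grey elements. Theorem 3 is a variant in which $n$ is replaced by the number of leading modes, and Theorem 4 shows that (2) is sharp up to rounding. We first prove Theorem 1, which strengthens (1) in the affine case.

Several of the tools are borrowed. The affine argument uses the description of faces by null spaces in Ramana and Goldman (1995). The curvature term in Lemma 1 goes back to Shapiro and Fan (1995). The idea of obtaining a single multiplier on a subspace of bounded codimension is that of Arutyunov (2000); see also Fukuda et al. (2022). Concave penalties and second-order conditions were used to bound supports by Chen et al. (2010), and by Friedland (2026), whose Lemma 2.1 contains the trace count used below. The examples employ the "spectral tetris" construction (Casazza et al. 2011; Calderbank et al. 2009). To our knowledge, (1) is the strongest earlier multiplicity bound for these problems.

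## 2 Notation and basic facts

We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, and $\succeq$, $\succ$ for the semi-definite and definite orders. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. For $T\subset\{1,\dots,m\}$, $\mathbb R^T$ is the space of vectors in $\mathbb R^m$ that vanish outside $T$.

Let $q\ge1$, let $K_i,M_i\in\mathbb S^n$, and put

$$K(x)=K_0+\sum_{i=1}^m x_i^qK_i,\qquad M(x)=M_0+\sum_{i=1}^m x_iM_i .$$

The feasible set is $\mathcal X=\{x\mid \underline x\le x\le\overline x,\ a^{\mathsf T}x=b\}$, where $a>0$ and $0\le\underline x_i<\overline x_i\le\infty$. We assume $K(x)\succ0$ on $\mathcal X$ and study

$$\min_{x\in\mathcal X}\ \lambda_1(x), \tag{3}$$

where $\lambda_1(x)\ge\dots\ge\lambda_n(x)$ are the eigenvalues of $M(x)u=\lambda K(x)u$. If $M$ is the mass matrix, (3) maximizes the fundamental eigenfrequency. If $M=B^{\mathsf T}B$ for a fixed load matrix $B$, it minimizes the worst-case compliance. The affine problem in Thore (2016) is the case $q=1$, $K\equiv I$, $\underline x=0$, $\overline x=\infty$.

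Fix $x^*\in\mathcal X$. Symbols $\lambda_j$ without an argument refer to $x^*$, and $u_1,\dots,u_n$ are corresponding $K(x^*)$-orthonormal eigenvectors. Let $p$ be the multiplicity of $\lambda_1$, and let

$$Q=[u_1\cdots u_p],\qquad G=\{i\mid\underline x_i<x_i^*<\overline x_i\},\qquad g=|G|.$$

With the number $\lambda_1$ held fixed, define

$$F(x)=\lambda_1K(x)-M(x),\qquad F_i=\frac{\partial F}{\partial x_i}(x^*),\qquad F[d]=\sum_i d_iF_i .$$

Then $\lambda_1(x)\le\lambda_1$ if and only if $F(x)\succeq0$, and $\lambda_1(x)<\lambda_1$ if and only if $F(x)\succ0$.

Partition the matrix $(u_j^{\mathsf T}F(x)u_k)$ into blocks $F^{11},F^{12},F^{21},F^{22}$, with $F^{11}$ of order $p$. At $x^*$ the first three blocks vanish and $F^{22}=\mathrm{Diag}\{\lambda_1-\lambda_j\}_{j>p}\succ0$. Near $x^*$, therefore, $F(x)$ is positive (semi-)definite exactly when the Schur complement

$$S(x)=F^{11}-F^{12}(F^{22})^{-1}F^{21}\in\mathbb S^p$$

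is. If $p=n$, then $S=F^{11}$. If $q=1$ or $x^*>0$, then $S$ is smooth near $x^*$, with $S(x^*)=0$ and

$$S'(x^*)d=Q^{\mathsf T}F[d]Q, \tag{4}$$

$$S''(x^*)(d,d)=Q^{\mathsf T}F''(x^*)(d,d)Q-2\sum_{j>p}\frac{Q^{\mathsf T}F[d]u_ju_j^{\mathsf T}F[d]Q}{\lambda_1-\lambda_j}. \tag{5}$$

## 3 The affine case

Let $q=1$ and let $x^*$ solve (3). The optimal set $\mathcal O=\{x\in\mathcal X\mid F(x)\succeq0\}$ is convex. Let $f$ be the dimension of its smallest face containing $x^*$, so that $f=0$ at an extreme point.

**Theorem 1** *Let $q=1$, let $x^*\in\mathcal O$ and let $T\subset G$. Suppose that the ranges of $F_i$, $i\in T$, lie in a subspace $V$ of dimension $\nu\ge1$. Then either $p>\nu$ or*

$$|T|\le f+t(\nu)-t(\nu-p). \tag{6}$$

*In particular, $p\ge2$ whenever $|T|>f+\nu$.*

*Proof* Assume $p\le\nu$. Let $P$ be the orthogonal projector onto $V$ and let $p'=\operatorname{rank}(PQ)\le p$. Consider

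$$\mathcal L=\{YQ\mid Y\in\mathbb S^n,\ Y=PYP\}.$$

Such a $Y$ is a symmetric operator on $V$, and $YQ=0$ exactly when $Y$ vanishes on the $p'$-dimensional range of $PQ$. Hence $\dim\mathcal L=t(\nu)-t(\nu-p')$. Define

$$\Phi:\mathbb R^T\to\mathcal L\times\mathbb R,\qquad \Phi(d)=(F[d]Q,\ a^{\mathsf T}d).$$

If $\Phi(d)=0$, then $x^*+sd\in\mathcal X$ and $S(x^*+sd)=0$ for small $|s|$, so $x^*+sd\in\mathcal O$. Thus $\dim\ker\Phi\le f$, and it remains to show that $\operatorname{rank}\Phi\le t(\nu)-t(\nu-p)$.

If $p'<p$, this follows from $t(\nu-p')\ge t(\nu-p)+1$. If $p'=p$, it suffices to show that $\Phi$ is not onto. Suppose that $\Phi(d)=(PQ,0)$. Then $Q^{\mathsf T}F[d]Q=Q^{\mathsf T}PQ\succ0$. By (4), $S(x^*+sd)\succ0$ for small $s>0$, which contradicts optimality. $\square$

The choice $T=G$, $V=\mathbb R^n$, $f=0$ gives (1). In a finite element model, $V$ can instead be spanned by the degrees of freedom of the patch $T$. At an extreme point, a single patch with more grey elements than degrees of freedom thus forces a multiple eigenvalue, however large the solid and void regions are.

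*Remark* This criterion cannot be improved using only the subspaces on which the elements act. Let $V_1,\dots,V_m\subset\mathbb R^n$ be subspaces with $\dim\sum_{i\in T}V_i\ge|T|$ for all $T$. By Rado's theorem (Rado 1942), there are linearly independent vectors $v_i\in V_i$. Choose $u$ with $v_i^{\mathsf T}u=1$ for all $i$, and $W\succeq0$ with null space spanned by $u$. Take

$$K=I,\qquad M(x)=-W-\sum_i(x_i-1)v_iv_i^{\mathsf T},\qquad \mathcal X=\Big\{x\ge0\ \Big|\ \sum_ix_i=m\Big\}.$$

On $\mathcal X$ we have $u^{\mathsf T}M(x)u=0$. So $\lambda_1(x)\ge0$, with equality only if $M(x)u=-\sum_i(x_i-1)v_i=0$. The unique solution is $(1,\dots,1)$. There all elements are grey and $\lambda_1$ is simple.

## 4 The non-linear case

We now make the following assumptions.

- **(A1)** $q>1$, and $K_i\succeq0$, $M_i\succeq0$ for $i=0,\dots,m$.
- **(A2)** $x^*$ is a local minimizer of (3).
- **(A3)** The volume constraint is *binding*: there is an $h$, with $h_i=0$ whenever $x_i^*=0$, such that $\underline x\le x^*+h\le\overline x$, $a^{\mathsf T}h\ge0$ and $Q^{\mathsf T}F[h]Q\succ0$.

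Assumption (A3) says that more material would lower $\lambda_1$ to first order. If $M$ is constant and non-zero, it holds as soon as every eigenvector for $\lambda_1$ strains some grey element: take $h$ small and positive on $G$, and zero elsewhere. Some such condition is needed, since grey elements that do not affect $\lambda_1$ can be arbitrarily numerous.

Variables with $x_i^*=0$ can be frozen at zero and deleted without affecting (A1)–(A3), $G$ or the eigenvalues. We therefore assume $x^*>0$. We write $K_i^*=(x_i^*)^qK_i$ and $M_i^*=x_i^*M_i$.

### 4.1 Second-order conditions and the main theorem

The standard second-order conditions allow the multiplier to vary with the direction. To count dimensions we need one multiplier for a whole subspace. Lemma 1 provides it without any non-degeneracy assumption.

**Lemma 1** *Assume (A1)–(A3). There are $Z\in\mathbb R^{n\times p}$, $\mu>0$ and a subspace $\Pi\subset\{d\in\mathbb R^G\mid a^{\mathsf T}d=0\}$ with $\dim\Pi\ge g-t(p)$, such that*

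$$\operatorname{tr}(Z^{\mathsf T}F_iZ)=\mu a_i,\qquad i\in G, \tag{7}$$

$$\sum_{i\in G}c_id_i^2\le2\sum_{j>p}\frac{|Z^{\mathsf T}F[d]u_j|^2}{\lambda_1-\lambda_j},\qquad d\in\Pi, \tag{8}$$

*where $c_i=\lambda_1q(q-1)(x_i^*)^{q-2}\operatorname{tr}(Z^{\mathsf T}K_iZ)$.*

*Proof* Choose a closed ball $\mathcal B$ centred at $x^*$ on which $S$ is smooth and $F^{22}\succ0$, and such that $x^*$ minimizes $\lambda_1(x)$ over $\mathcal X\cap\mathcal B$. Then $S(x)$ is nowhere positive definite on $\mathcal X\cap\mathcal B$.

For $\varepsilon>0$ and $Y\in\mathbb S^p$, let $\varphi_\varepsilon(Y)=\varepsilon\log\operatorname{tr}e^{Y/\varepsilon}$. This function is smooth and is at least the largest eigenvalue of $Y$. Its gradient $e^{Y/\varepsilon}/\operatorname{tr}e^{Y/\varepsilon}$ is positive definite with unit trace, and $\varphi_\varepsilon(Y+sI)=\varphi_\varepsilon(Y)+s$. Let $x^\varepsilon$ minimize

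$$\psi_\varepsilon(x)=\varphi_\varepsilon(-S(x))+|x-x^*|^4$$

over $\mathcal X\cap\mathcal B$. The first term is non-negative on this set, so

$$|x^\varepsilon-x^*|^4\le\psi_\varepsilon(x^\varepsilon)\le\psi_\varepsilon(x^*)=\varepsilon\log p.$$

Thus $x^\varepsilon\to x^*$ as $\varepsilon\to0$. For small $\varepsilon$, the point $x^\varepsilon$ is interior to $\mathcal B$ and its coordinates in $G$ are strictly between their bounds. Along a subsequence, $U_\varepsilon=\nabla\varphi_\varepsilon(-S(x^\varepsilon))$ converges to some $U\succeq0$ with unit trace. Put $Z=QU^{1/2}$ and $\sigma_i=\operatorname{tr}(Z^{\mathsf T}F_iZ)$.

For each $y\in\mathcal X$ we have $\psi_\varepsilon'(x^\varepsilon)(y-x^\varepsilon)\ge0$. In the limit, (4) gives $\sigma^{\mathsf T}(y-x^*)\le0$. By linear programming duality there is a $\mu$ such that $x^*$ maximizes $(\sigma-\mu a)^{\mathsf T}y$ over $\underline x\le y\le\overline x$. This yields (7). It also yields

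$$\mu a^{\mathsf T}h\ge\sigma^{\mathsf T}h=\operatorname{tr}(UQ^{\mathsf T}F[h]Q)>0,$$

so $\mu>0$.

If $g\le t(p)$, take $\Pi=\{0\}$. Otherwise consider

$$\Pi_\varepsilon=\{d\in\mathbb R^G\mid a^{\mathsf T}d=0,\ S'(x^\varepsilon)d\in\mathbb RI\}.$$

This space is defined by $1+(t(p)-1)$ linear equations, so it contains $g-t(p)$ orthonormal vectors. Along a further subsequence these converge to a basis of a subspace $\Pi$.

For $d\in\Pi_\varepsilon$, the function $s\mapsto\psi_\varepsilon(x^\varepsilon+sd)$ has a local minimum at $0$. The Hessian of $\varphi_\varepsilon$ contributes nothing to its second derivative, because $\varphi_\varepsilon$ is affine in the direction $I$. Hence

$$\operatorname{tr}\big(U_\varepsilon S''(x^\varepsilon)(d,d)\big)\le12|x^\varepsilon-x^*|^2|d|^2 .$$

In the limit, $\operatorname{tr}(US''(x^*)(d,d))\le0$ on $\Pi$. By (5), this is (8). $\square$

The next lemma compares the two sides of (8) for a single element. The multiplier cancels, so that only physical quantities remain.

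**Lemma 2** *In the setting of Lemma 1, let $i\in G$. Then $c_i>0$, and for every matrix $Y$ with $n$ rows,*

$$\frac{\|Z^{\mathsf T}F_iY\|_F^2}{c_i}\le\frac1{q-1}\Big(\sqrt{q\lambda_1\|Y^{\mathsf T}K_i^*Y\|}+\sqrt{\|Y^{\mathsf T}M_i^*Y\|}\Big)^2. \tag{9}$$

*Proof* Put $A=q\lambda_1K_i^*\succeq0$ and $\kappa=\operatorname{tr}(Z^{\mathsf T}AZ)$. Then $x_i^*F_i=A-M_i^*$ and $(x_i^*)^2c_i=(q-1)\kappa$. By (7),

$$\kappa>\operatorname{tr}(Z^{\mathsf T}M_i^*Z)\ge0,$$

so $c_i>0$. For any $R\succeq0$,

$$\|Z^{\mathsf T}RY\|_F\le\|R^{1/2}Z\|_F\,\|R^{1/2}Y\|=\sqrt{\operatorname{tr}(Z^{\mathsf T}RZ)\,\|Y^{\mathsf T}RY\|}.$$

Applying this to $A$ and to $M_i^*$ gives

$$x_i^*\|Z^{\mathsf T}F_iY\|_F\le\sqrt\kappa\Big(\sqrt{\|Y^{\mathsf T}AY\|}+\sqrt{\|Y^{\mathsf T}M_i^*Y\|}\Big).$$

Square this and divide by $(q-1)\kappa$. $\square$

For $T\subset G$, let $K_T=\sum_{i\in T}K_i^*$ and $M_T=\sum_{i\in T}M_i^*$. The number $u_j^{\mathsf T}K_Tu_j$ is the fraction of the strain energy of mode $j$ that is stored in $T$. For $j>p$ define

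$$w_j(T)=\frac{2\Big(\sqrt{q\lambda_1u_j^{\mathsf T}K_Tu_j}+\sqrt{u_j^{\mathsf T}M_Tu_j}\Big)^2}{(q-1)(\lambda_1-\lambda_j)},\qquad w_j=\frac{2\big(\sqrt{q\lambda_1}+\theta\sqrt{\lambda_j}\big)^2}{(q-1)(\lambda_1-\lambda_j)}.$$

Here $\theta=1$ in general, and we may take $\theta=0$ if $M$ is constant.

**Theorem 2** *Assume (A1)–(A3). For every $T\subset G$,*

$$|T|\le t(p)+\sum_{j>p}\min\{p,\ w_j(T)\}. \tag{10}$$

*In particular,*

$$g\le t(p)+\sum_{j>p}\min\{p,\ w_j\}, \tag{11}$$

*and if $p<n$, then $p^2\ge2(g-w_{p+1}n)$.*

*Proof* Let $J\subset\{p+1,\dots,n\}$, and let $J^c$ be its complement in that set. The space

$$\Pi'=\{d\in\Pi\cap\mathbb R^T\mid Z^{\mathsf T}F[d]u_j=0\ \text{ for all } j\in J\}$$

has dimension at least $|T|-t(p)-p|J|$. Give $\mathbb R^T$ the inner product $\sum_ic_id_id_i'$, and consider the positive semi-definite quadratic form

$$H(d)=2\sum_{j\in J^c}\frac{|Z^{\mathsf T}F[d]u_j|^2}{\lambda_1-\lambda_j}.$$

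By (8), $H(d)\ge1$ for every unit vector $d\in\Pi'$. Extending an orthonormal basis of $\Pi'$ to one of $\mathbb R^T$ shows that the trace of $H$ is at least $\dim\Pi'$. Computing the trace in the coordinate basis instead, we obtain

$$|T|\le t(p)+p|J|+\sum_{i\in T}\sum_{j\in J^c}\frac{2|Z^{\mathsf T}F_iu_j|^2}{c_i(\lambda_1-\lambda_j)}. \tag{12}$$

For fixed $j$, apply (9) with $Y=u_j$, and sum over $i\in T$ using the triangle inequality in $\mathbb R^T$. The sum over $i$ in (12) is then at most $w_j(T)$. The choice $J=\{j>p\mid w_j(T)>p\}$ proves (10).

Since $K_G\preceq K(x^*)$ and $M_G\preceq M(x^*)$, and $M_G=0$ if $M$ is constant, we have $w_j(G)\le w_j$. This proves (11). Finally, $w_{p+1}\ge w_j>2$ for all $j>p$, so

$$g\le t(p)+w_{p+1}(n-p)\le p^2/2+w_{p+1}n. \qquad\square$$

The same count gives a bound in which the order of the matrices does not appear. Let $\ell_i$ and $\ell_i'$ be the largest eigenvalues of $K(x^*)^{-1}K_i^*$ and $K(x^*)^{-1}M_i^*$, respectively. The *leverage* $\ell_i\in[0,1]$ is the largest fraction of the strain energy that element $i$ can hold in any displacement. It is small when the surrounding structure is much stiffer than the element.

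**Theorem 3** *Assume (A1)–(A3), and let $N<n$ satisfy $\lambda_{N+1}<\lambda_1$. Put*

$$\eta_i=\frac{2\big(\sqrt{q\lambda_1\ell_i}+\sqrt{\ell_i'}\big)^2}{(q-1)(\lambda_1-\lambda_{N+1})}.$$

*Then*

$$\sum_{i\in G}\max\{0,\ 1-\eta_i\}\le t(N)-t(N-p). \tag{13}$$

*In particular, $p\ge2$ whenever the left-hand side exceeds $N$.*

*Proof* Note that $N\ge p$. Use (12) with $J=\{p+1,\dots,N\}$ and $T=\{i\in G\mid\eta_i<1\}$. The first two terms on the right add up to $t(N)-t(N-p)$.

For $Y=[u_1\cdots u_n]$ we have $YY^{\mathsf T}=K(x^*)^{-1}$, so $\|Y^{\mathsf T}K_i^*Y\|=\ell_i$ and $\|Y^{\mathsf T}M_i^*Y\|=\ell_i'$. By (9), the sum over $j>N$ in (12) is therefore at most $\eta_i$ for each $i$. $\square$

*Remark* The last assertion of Theorem 1 also holds under (A1)–(A3), with $f$ omitted. Indeed, if $p=1$, then $Z=u_1$ and $\Pi=\{d\in\mathbb R^G\mid a^{\mathsf T}d=0\}$. By (7), this space contains every $d\in\mathbb R^G$ with $F[d]u_1=0$, and by (8) any such $d$ is zero. The vectors $F_iu_1$, $i\in G$, are thus linearly independent, so $|T|\le\nu$.

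*Remark* Theorems 2 and 3 extend to singular $K(x^*)$. Define $\lambda_1(x)=\inf\{z\ge0\mid zK(x)\succeq M(x)\}$ and suppose that $\lambda_1(x^*)$ is finite. Once the zero variables are deleted, the null space of $K(x)$ is constant near $x^*$ and lies in that of $M(x)$. The proofs are local, so they apply on the orthogonal complement of this null space, with $n$ replaced by $\operatorname{rank}K(x^*)$.

### 4.2 Sharpness

We now show that (11) gives, up to rounding, the largest number of grey elements compatible with a given spectrum. We normalize $\lambda_1=1$.

**Theorem 4** *Let $q>1$, $\theta\in\{0,1\}$ and $1=\lambda_1=\dots=\lambda_p>\lambda_{p+1}\ge\dots\ge\lambda_n\ge0$. Let $\Gamma$ be the right-hand side of (11), and let $E$ be the number of indices $j>p$ with $p-2<w_j\le p$. Then there are a problem (3) and a strict local minimizer $x^*$ that satisfy (A1)–(A3), have these eigenvalues, and have*

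$$g\ge\Gamma-1-E.$$

*The matrices $K_1,\dots,K_m$ have rank one, and $M$ is constant if $\theta=0$.*

*Proof* Throughout, $e_j$ denotes a coordinate vector.

*Step 1: a system of vectors.* We construct unit vectors $y_1,\dots,y_r\in\mathbb R^{n-p}$ and colours $k(i)\in\{1,\dots,p\}$, such that vectors of the same colour are orthogonal and

$$\sum_iy_iy_i^{\mathsf T}\prec\mathrm{Diag}\{w_j\},\qquad r\ge\sum_{j>p}\min\{p,w_j\}-1-E. \tag{14}$$

For each coordinate with $w_j>p-2$, take $\min\{p,\lceil w_j\rceil-1\}$ copies of $e_j$ in different colours. This number is less than $w_j$. It equals $p$ if $w_j>p$, and is at least $w_j-1$ otherwise.

Label the remaining coordinates, if any, by $1,\dots,s$. Since $w_j>2$, we can choose $\omega_j\in[2,w_j)$ whose sum is the integer $\lceil\sum_{j=1}^sw_j\rceil-1$. Let $\Omega_j=\omega_1+\dots+\omega_j$ and $\delta_j=\Omega_j-\lfloor\Omega_j\rfloor$, so that $\delta_0=\delta_s=0$. For each $j$, take the following vectors:

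- $\lfloor\Omega_j\rfloor-\lfloor\Omega_{j-1}\rfloor$ copies of $e_j$, or two fewer if $\delta_{j-1}>0$;
- if $\delta_j>0$, the pair $\sqrt{\delta_j/2}\,e_j\pm\sqrt{1-\delta_j/2}\,e_{j+1}$.

The number of copies is non-negative because $\omega_j\ge2$. The outer products of a pair sum to $\delta_je_je_j^{\mathsf T}+(2-\delta_j)e_{j+1}e_{j+1}^{\mathsf T}$. Hence all the outer products sum to $\mathrm{Diag}\{\omega_j\}$, and taking traces shows that there are $\Omega_s$ vectors.

Coordinate $j$ is in the support of at most $\lceil\omega_j\rceil+2\le p$ of these vectors. Colour them in the order of their first non-zero coordinate. An earlier vector whose support meets that of the current one must contain the current one's first coordinate. There are at most $p-1$ such vectors, so $p$ colours suffice to give vectors of equal colour disjoint supports. This proves (14).

*Step 2: the problem.* Let $\Lambda=\mathrm{Diag}\{\lambda_j\}_{j>p}$, $\Delta=I-\Lambda$ and

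$$D=\Delta^{1/2}\big(\sqrt q\,I+\rho\Lambda^{1/2}\big)^{-1}.$$

For $\rho=\theta$ we have $\frac2{q-1}D^{-2}=\mathrm{Diag}\{w_j\}$. Since the matrix inequality in (14) is strict, we can fix $\rho\in[0,1)$, with $\rho=0$ if $\theta=0$, and $\alpha>0$ such that

$$2\alpha^2>q-1,\qquad \alpha^2\sum_iDy_iy_i^{\mathsf T}D\prec I. \tag{15}$$

Let $m=r+t(p)$. Fix $z_{r+1},\dots,z_m\in\mathbb R^p$ such that the matrices $z_iz_i^{\mathsf T}$ form a basis of $\mathbb S^p$ and have sum $\prec I$. For $\varepsilon>0$ and $i\le r$, put

$$\beta_i=\begin{pmatrix}\varepsilon e_{k(i)}\\ \alpha Dy_i\end{pmatrix},\qquad \gamma_i=\begin{pmatrix}\sqrt q\,\varepsilon e_{k(i)}\\ -\alpha Dy_i\end{pmatrix}.$$

For $i>r$, put $\beta_i=(z_i^{\mathsf T},0)^{\mathsf T}$ and $\gamma_i=0$. With $R=\mathrm{Diag}\{I,\Lambda^{1/2}\}$, define

$$K_i=\beta_i\beta_i^{\mathsf T},\quad M_i=\rho R\gamma_i\gamma_i^{\mathsf T}R,\quad K_0=I-\sum_{i\ge1}K_i,\quad M_0=R^2-\sum_{i\ge1}M_i .$$

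By (15), $K_0\succ0$ and $M_0\succeq0$ for small $\varepsilon$. Take the bounds $0\le x_i\le2$ and $x^*=(1,\dots,1)$. Then $g=m\ge\Gamma-1-E$. Also $K(x^*)=I$ and $M(x^*)=R^2$, so the eigenvalues are as prescribed, and we may take $u_j=e_j$.

The blocks of $F_i=qK_i-M_i$ are

$$F_i^{11}=q(1-\rho)\varepsilon^2e_{k(i)}e_{k(i)}^{\mathsf T},\qquad F_i^{12}=\sqrt q\,\varepsilon\alpha\,e_{k(i)}y_i^{\mathsf T}\Delta^{1/2}\qquad(i\le r),$$

$$F_i^{11}=qz_iz_i^{\mathsf T},\qquad F_i^{12}=0\qquad(i>r).$$

Set $a_i=\operatorname{tr}F_i^{11}>0$ and $b=\sum_ia_i$. Then (A3) holds with $h=(1,\dots,1)$.

*Step 3: local optimality.* Let $d\ne0$ satisfy $S'(x^*)d=0$, and write $d'=(d_1,\dots,d_r)$. By (4),

$$\sum_{i>r}d_iz_iz_i^{\mathsf T}=-(1-\rho)\varepsilon^2\sum_{i\le r}d_ie_{k(i)}e_{k(i)}^{\mathsf T}.$$

Hence $d'\neq0$, and $\sum_{i>r}|z_i|^2d_i^2\le c\,\varepsilon^4|d'|^2$ with $c$ independent of $\varepsilon$ and $d$. By Step 1, the matrices $e_{k(i)}y_i^{\mathsf T}$ are orthonormal in the Frobenius inner product. So (5) gives

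$$\operatorname{tr}S''(x^*)(d,d)\le q\varepsilon^2\big(q-1-2\alpha^2+(q-1)c\,\varepsilon^2\big)|d'|^2. \tag{16}$$

By (15), we can fix $\varepsilon$ so small that the right-hand side is negative for all such $d$.

Suppose that $x^*$ is not a strict local minimizer. Then there are feasible points $x^l=x^*+s_ld^l$ with $s_l\downarrow0$, $|d^l|=1$, $d^l\to d$ and $S(x^l)\succeq0$. By the choice of $a$, we have $\operatorname{tr}(S'(x^*)d^l)=a^{\mathsf T}d^l=0$. The limit $S'(x^*)d$ of $S(x^l)/s_l$ is thus positive semi-definite with zero trace, so it vanishes. Moreover,

$$0\le\frac{2\operatorname{tr}S(x^l)}{s_l^2}\to\operatorname{tr}S''(x^*)(d,d),$$

which contradicts (16). $\square$

*Remark* The right-hand side of (13) cannot be lowered either. Take $\theta=0$ and $\lambda_{N+1}=0$, with $\lambda_{p+1},\dots,\lambda_N$ close to $1$. In Step 1 use only $p$ copies of each $e_j$ with $p<j\le N$. In Step 2 take $\alpha^2\le q$ and short vectors $z_i$. Then $g=t(N)-t(N-p)$, while all the leverages $\ell_i=|\beta_i|^2$, and hence all $\eta_i$, can be made arbitrarily small.

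## 5 Discussion

In (1), each non-critical mode makes room for $p$ grey elements. Theorem 2 shows that under penalization this number is capped by a quantity that depends only on the exponent and the relative gap.

For example, let $q=3$, let $M$ be constant and suppose that $\lambda_{p+1}\le\lambda_1/2$, so that $w_j\le6$. For $n=1000$ and $g\ge10^4$, (1) gives $p\ge11$, whereas (11) gives $p\ge96$. By Theorem 4, the value $96$ is attained.

Since $w_j>2$, (11) coincides with (1) for $p\le2$, although it dispenses with extremality. For such small multiplicities the quantitative gain comes from (6), (10) and (13). These apply also when there are fewer elements than degrees of freedom, as in the usual quadrilateral and hexahedral meshes.

Thore (2016) discusses worst-case compliance problems whose matrix has order two or three. For these, (1) shows that the extremality assumption must fail once there are more than six grey elements. Theorem 3 gives a substitute when the loads are fixed. If $B$ has $L<n$ rows, we can take $N=L$ and $\lambda_{N+1}=0$, so that $\eta_i=2q\ell_i/(q-1)$. For $q=3$, more than $2L$ grey elements with leverage at most $1/6$ then force a multiple eigenvalue at any local minimizer satisfying (A3). This threshold does not depend on the mesh.

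## 6 Future work

Three questions remain open.

(i) Density filters and self-weight loads couple the variables in $F$, and are not covered by Section 4. Is there an analogue of Lemma 2 for them?

(ii) The examples in Theorem 4 use unrestricted rank-one element matrices and a fixed background stiffness. Can (11) be improved for trusses in two or three dimensions?

(iii) All the bounds count grey elements. Coalescence in designs that have none requires a different explanation.
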